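# A Monte Carlo barrier for positive quadratures adapted to the hidden layer of a shallow neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratures built from the hidden neurons of a neural network (NN) have been proposed as a replacement for Monte Carlo (MC) integration in low-dimensional PDE solvers. We show how far such rules can be improved. We consider one hidden layer of $m$ neurons in a fixed dimension $d\ge2$, and all $N$-point rules with non-negative weights, chosen with full knowledge of this layer. The error is the relative error on the quadratic volume term of the Poisson loss, in the worst case over the output weights. For a random $\tanh$ layer with large weights of size $\lambda$, the best error in the weak formulation has, with high probability, the MC order $\sqrt{m/N}$ for all $m\le N\le c\lambda^d$. This holds for widths between $\lambda^{d/2}$ and $\lambda^d$, up to logarithms. We obtain the same order in the strong formulation for a smoothed ReLU and, in a smaller range of widths, for $\tanh$. For the worst hidden layer in the weak formulation, we also locate the end of the MC regime: the best error has order $\sqrt{m/N}$ up to $(\frac12-\eta)m^2$ points, for any fixed $\eta>0$, whereas it vanishes from $m(m+1)/2$ points on. In particular, for exact integration of the Dirichlet energy of planar shallow ReLU networks, one point per linear region is asymptotically optimal in the worst case.

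## 1. Introduction

A NN approximates the solution of a PDE by minimising a loss made of integrals, and errors in these integrals can ruin the solution [2]. They are usually evaluated by MC sampling. On a fixed smooth integrand in low dimension, Gaussian rules converge much faster than $N^{-1/2}$, so one expects a large gain from rules that follow the geometry of the network.

### Quadratures adapted to a network

Magueresse and Badia [1] replace the activation by a piecewise linear function with $n$ pieces, mesh the domain with the linear regions of the resulting network, and put a Gaussian rule on each cell. For a fixed network and the weak Poisson problem, they bound the integration error by $O(n^{-1})$. They lower the cost by merging small cells, and they report a much smaller gain over MC in dimension two than in dimension one. Their mesh is determined by the hidden neurons, so one rule serves for all output weights.

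Later work includes anisotropic composite rules [3], exact integration of shallow ReLU networks by polygon clipping [4], and deterministic collocation for fixed $\mathrm{ReLU}^k$ layers [5]. There are lower bounds for algorithms that only see samples of a network [6], and for the running time of high-dimensional integration [7]. Neither kind limits the size of a rule designed for a known layer in low dimension.

### Discretisation of $L^2$ norms

Accuracy for all output weights is a Marcinkiewicz–Zygmund inequality on a space of dimension at most $m$; see the survey [8]. Importance-sampled MC reaches the relative error $\sqrt{m\log m/N}$ [9], sparsification removes the logarithm [10, 11], and $m(m+1)/2$ points suffice for exactness [12].

The closest result to ours is due to Bartel [13], who showed that these last two bounds are optimal over all function spaces. His hard spaces live on finite sets and come from complete graphs and equiangular frames. They leave open the case of ridge functions on a Euclidean domain, where the points move continuously and smoothness could help. Trigonometric polynomials with a box of frequencies, for instance, admit exact rules with $O(m)$ points.

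### Motivations and contributions

We ask what any improvement of [1] can achieve, whether through better breakpoints, higher orders, merging or an entirely different construction. We only require that the rule have non-negative weights and be independent of the output layer. We treat one hidden layer and $d\ge2$.

Proposition 1 shows that typical smooth layers are as hard as the worst function spaces. Take random neurons with weights of size $\lambda$, whose relevant derivative is localised, and a width in the range given in Subsect. 3.1. Then no such rule improves on the order $\sqrt{m/N}$ before it has about $\lambda^d$ points, which is the size of a uniform grid resolving every neuron. Proposition 2 constructs layers, for $\tanh$, ReLU and a smoothed ReLU in the weak formulation, on which this order persists until $N$ is almost $m^2/2$.

Like [13], we bound a spectral error from below by a Frobenius norm. The main new step shows that pairwise products of random neurons detect the Fourier transform of a quadrature, simultaneously for all quadratures. The difficulty is that a rule can have nearly $m^2$ free parameters, while the layer has only $O(m)$ random ones. We handle it by two successive applications of the matrix Chernoff inequality [14]. Related ideas appear in the analysis of row products of random matrices [15] and in regularised sampling of random features [16].

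### Outline

Sect. 2 defines the integration error and recalls the upper bounds. Sect. 3 studies products of random neurons. Sect. 4 states the two lower bounds and their consequences for adaptive meshes, and Sect. 5 concludes. The proofs are gathered in Apdx. A.

## 2. Preliminaries

### 2.1. Neural networks

Let $d\ge2$ and let $\Omega$ be a non-empty open subset of the unit ball of $\mathbb R^d$. Given an activation $\rho$ and a hidden layer $\vartheta=(w_i,c_i)_{1\le i\le m}$, we consider the networks
$$u(x)=a_0+\sum_{i=1}^m a_i\,\rho(w_i\cdot x+c_i).$$
The quadratic volume term of the Poisson loss is $\int_\Omega|\mathcal Du|^2$, with $\mathcal D=\nabla$ in the *weak formulation* and $\mathcal D=\Delta$ in the *strong formulation*. As the output weights $a_i$ vary, $\mathcal Du$ ranges over a space $V$ of dimension at most $m$.

Our examples are the activations of [1]: $\tanh$, $\mathrm{ReLU}$, and $\mathrm{ReLU}_\varepsilon(t)=\frac12(t+\sqrt{t^2+4\varepsilon^2})$ with $\varepsilon>0$ fixed. The value $\mathrm{ReLU}'(0)$ can be any fixed number in $[0,1]$.

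### 2.2. Quadratures and integration error

We write $\mu(f)=\int f\,d\mu$ and let $\mathcal I$ be the Lebesgue measure on $\Omega$. An *$N$-point quadrature* is a measure $\mathcal Q=\sum_{k=1}^Nq_k\delta_{x_k}$ with $x_k\in\overline\Omega$ and $q_k\ge0$.

**Definition 1** (Integration error). The error $E=E(\vartheta,\mathcal Q)$ is the smallest element of $[0,\infty]$ such that
$$\big|\mathcal Q(|v|^2)-\mathcal I(|v|^2)\big|\le E\,\mathcal I(|v|^2)\qquad\text{for all }v\in V,$$
with $E=\infty$ if no finite number works. Its infimum over all $N$-point quadratures is written $E_N(\vartheta)$.

Thus $E$ is the relative spectral error of the stiffness matrix. In $E_N(\vartheta)$, the points and weights are chosen after the layer.

### 2.3. General bounds

The first lemma follows from [11, 12].

**Lemma 1** (Known upper bounds). *For every hidden layer, $E_N(\vartheta)\le C\sqrt{m/N}$ with an absolute constant $C$, and $E_N(\vartheta)=0$ if $N\ge m(m+1)/2$.*

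*Proof.* See A.1.

The second lets us add up errors on many products of functions.

**Lemma 2** (Errors on products). *Let $(v_i)$ and $(v_j')$ be finite families in $V$, with Gram matrices $A$ and $A'$ in $L^2(\mathcal I)$. If $E<\infty$, then*
$$\sum_{i,j}\big[(\mathcal Q-\mathcal I)(v_i\cdot v_j')\big]^2\le E^2\|A\|_F\|A'\|_F.$$

*Proof.* See A.2.

## 3. Products of random neurons

### 3.1. Assumptions on the activation and the width

The *profile* of the activation is $\psi=\rho'$ in the weak formulation and $\psi=\rho''$ in the strong formulation. We call it *admissible* if it is smooth, not identically zero, and $\psi^{(j)}\in L^1(\mathbb R)$ for all $j\ge0$. All these derivatives are then bounded, and $\hat\psi$ is continuous and rapidly decreasing.

A *random layer of scale $\lambda$* consists of the neurons $\rho(\lambda(\omega_i\cdot x-b_i))$, where the $\theta_i=(\omega_i,b_i)$ are independent and uniform on $\Theta=\mathbb S^{d-1}\times[-2,2]$. Layers of this kind are used for PDEs in [17]. We assume that
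$$m\le(\lambda/\log^2\lambda)^d\tag{1}$$
and that one of the following holds:

- **(a)** $\int\psi\ne0$ and $m\ge\lambda^{d/2}\log^3\lambda$;
- **(b)** $m\ge\lambda^{(d+1)/2}\log^3\lambda$.

Case (a) covers $\tanh$ in the weak formulation and $\mathrm{ReLU}_\varepsilon$ in the strong formulation. Case (b) also covers $\tanh$ in the strong formulation.

For random layers, $\lambda$ is taken sufficiently large. The constants in $\lesssim$ and $\asymp$ depend only on $d$, $\Omega$ and $\psi$. The notation $o(1)$ refers to $\lambda\to\infty$ and is uniform in everything else.

We dilate the domain to $\lambda\Omega$, which leaves $E$ unchanged, and keep the names $\mathcal I$, $\mathcal Q$ and $V$. The space $V$ is now spanned by the functions $F_{\theta_i}$, where
$$F_\theta(x)=\mathbf n(\omega)\,\psi(\omega\cdot x-\lambda b).$$
Here $\mathbf n(\omega)=\omega$ in the weak formulation and $\mathbf n(\omega)=1$ in the strong one. All measures on the dilated space are real, finite and supported in $\{|x|\le\lambda\}$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, we set
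$$\hat\nu(\xi)=\int e^{-i\xi\cdot x}\,d\nu(x),\qquad\|\nu\|_*^2=\int|\hat\nu(\xi)|^2\langle\xi\rangle^{-2d}\,d\xi.$$

### 3.2. Local differences of neurons

The Gram matrix of the neurons has large eigenvalues at low frequencies, which weakens Lemma 2. We remove them by combining neurons with nearby parameters. Fix $h\in[m^{-1/d},1/16]$ and put $\ell=\lambda h$. By (1), $\ell\ge\log^2\lambda$.

**Cells.** Choose a maximal $h/2$-separated subset of $\Theta_0=\mathbb S^{d-1}\times[-\frac32,\frac32]$ for the distance $\max(|\omega-\omega'|,|b-b'|)$. The open balls of radius $h$ around its points are the *cells*. They lie in $\Theta$ and overlap at most $K_0=K_0(d)$ times. The concentric *half-cells* of radius $h/2$ cover $\Theta_0$. List each cell $r=\lceil mh^d\rceil$ times, to obtain $R_1,\dots,R_M$ with $M\asymp m$.

On a cell centred at $(\omega_0,b_0)$, we use as coordinates $b-b_0$ and the projection of $\omega$ onto $\omega_0^\perp$. The cell becomes a cylinder whose radius and height are comparable to $h$. Let $\mathcal P_i$ be the polynomials of degree less than $d$ in these coordinates, and let $P_1,\dots,P_p$ be an orthonormal basis for the uniform probability on $R_i$. By scaling and equivalence of norms, $|P_k|\lesssim1$ on $R_i$.

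**Independent groups.** Extend $(\theta_i)$ to an infinite independent sequence, and keep its first $\tilde m$ terms, where $\tilde m$ is an independent Poisson variable of mean $m/2$. Independently for each retained point $\theta$, draw at most one label: every label $(i,+)$ or $(i,-)$ with $\theta\in R_i$ has probability $1/(2K_0r)$. By Poisson thinning, the label classes are independent uniform Poisson processes on their cells. Their mean sizes are comparable to $mh^d/r\asymp1$.

**Differences.** If the class $(i,+)$ has exactly $p+1$ points $\theta^0,\dots,\theta^p$, we define, for continuous $v$,
$$J_iv=\det\big[P_1(\theta^k),\dots,P_p(\theta^k),v(\theta^k)\big]_{0\le k\le p}.$$
Otherwise we set $J_i=0$. The class $(i,-)$ defines $J_i'$ in the same way. For $p+1$ independent uniform points, the mean square of this determinant is $(p+1)!$ times the Gram determinant of $P_1,\dots,P_p,v$. This is Andréief's identity, obtained by expanding both determinants. Hence
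$$\mathbb E(J_iv)^2\asymp h^{-d}\min_{P\in\mathcal P_i}\int_{R_i}|v-P|^2\,d\theta.\tag{2}$$

Applying the functionals componentwise to $\theta\mapsto F_\theta(x)$, we define $G_i=J_iF$ and $G_i'=J_i'F$. These $2M$ random functions are independent. Each combines at most $p+1$ functions $F_\theta$, $\theta\in R_i$, with bounded coefficients. They all belong to $V$ when $\tilde m\le m$, which fails with probability at most $e^{-cm}$.

**Lemma 3** (Upper bounds for local differences). *For all measures $\nu$ and all $\theta,\theta'\in\Theta$,*
$$\sum_i\mathbb E\,\nu(G_i\cdot F_\theta)^2\lesssim\frac m\lambda\,\ell^{d-2}\log\lambda\ \|\nu\|_*^2,\tag{3}$$
$$\nu(F_\theta\cdot F_{\theta'})^2\lesssim\lambda^{d-1}\|\nu\|_*^2.\tag{4}$$
*If $|\omega\cdot\omega'|\le3/4$, then (4) holds with $\lambda^{d-2}$ in place of $\lambda^{d-1}$. With probability $1-O(\log^{-2}\lambda)$, the Gram matrix $A$ of $(G_i)$ satisfies*
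$$\|A\|_F^2\lesssim m\lambda^{2d-2}+m^2\lambda^{d-2}\ell^{d-2}\log^3\lambda.\tag{5}$$

*Proof.* See A.3.

### 3.3. Frequencies detected by the products

In case (a), let $\mathcal T$ be the set of pairs $(i,j)$ such that $|\omega\cdot\omega'|\le3/4$ throughout $R_i\times R_j$. In case (b), let $\mathcal T$ contain all pairs. We study the random quadratic form
$$X(\nu)=\frac{\lambda^2}{m^2}\sum_{(i,j)\in\mathcal T}\nu(G_i\cdot G_j')^2.$$

**Lemma 4** (Lower bound in expectation). *There are constants $c>0$ and $r_0\in(0,1]$ such that every measure $\nu$ satisfies*
$$\mathbb EX(\nu)\ge c\int W(\xi)|\hat\nu(\xi)|^2\,d\xi-o(1)\|\nu\|_*^2,$$
*where $W(\xi)=|\xi|^{2-d}\mathbf 1_{1/\ell\le|\xi|\le r_0}$ in case (a), and $W(\xi)=\mathbf 1_{|\xi|\le r_0}$ in case (b).*

*Proof.* See A.4.

Since the quadrature depends on the layer, we need this estimate for all $\nu$ at once. In the next lemma, scalars stand for multiples of the identity, and $\mathbb E_z$ is the expectation over the variables $z$ only.

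**Lemma 5** (Lower tail of a double sum). *Let $z_1,\dots,z_M,z_1',\dots,z_M'$ be independent. Let $Y_{ij}=Y_{ij}(z_i,z_j')$ be positive semidefinite matrices of size at most $\Xi$, where $\Xi\ge\max(M,2)$. Suppose that, almost surely and for all $i,j$,*
$$Y_{ij}\preceq\alpha,\qquad\sum_k\mathbb E_{z'}Y_{ik}\preceq\beta,\qquad\sum_k\mathbb E_zY_{kj}\preceq\beta.$$
*Then, with probability at least $1-3/\Xi$,*
$$\sum_{i,j}Y_{ij}\succeq\frac14\sum_{i,j}\mathbb EY_{ij}-C(\beta\log\Xi+\alpha\log^2\Xi),$$
*where $C$ is absolute.*

*Proof.* See A.5.

## 4. Optimal error of adapted quadratures

### 4.1. Random hidden layers

Together, these lemmas show that an accurate rule has little Fourier mass in $\{|\xi|\le r_0\}$. A positive rule with few points has a lot of it. Comparing the two gives our main result.

**Proposition 1** (MC barrier for random layers). *Let $d\ge2$ and let $\psi$ be admissible. There are $c,C>0$, depending only on $d$, $\Omega$ and $\psi$, with the following property. Let $\lambda\ge C$, and let $m$ satisfy (1) and either (a) or (b). With probability at least $1-C/\log\lambda$, a random layer $\vartheta$ of width $m$ and scale $\lambda$ satisfies*
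$$c\sqrt{\frac mN}\le E_N(\vartheta)\le C\sqrt{\frac mN}\qquad\text{for all }m\le N\le c\lambda^d.$$

*Proof.* See A.6.

For the smallest width in case (a), the range extends to $N\asymp m^2/\log^6m$. By Lemma 1, it is then optimal up to this logarithmic factor, in every dimension $d\ge2$.

### 4.2. The threshold for exactness

A deterministic layer removes the logarithm and gives the leading constant.

**Proposition 2** (Sharp end of the MC regime). *Let $d\ge2$. Consider the weak formulation with $\tanh$, $\mathrm{ReLU}$ or $\mathrm{ReLU}_\varepsilon$, or the strong formulation with $\mathrm{ReLU}_\varepsilon$. For every $\eta\in(0,\frac12)$ there are $c,C>0$, depending only on $\eta$, $d$, $\Omega$ and $\rho$, such that the following holds. For every $m\ge C$, some layer $\vartheta$ of width $m$, with weights of size at most $Cm$, satisfies*
$$E_N(\vartheta)\ge c\sqrt{\frac mN}\qquad\text{for all }m\le N\le\Big(\frac12-\eta\Big)m^2.$$

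*Proof.* See A.7.

### 4.3. Consequences for adaptive meshes

For shallow networks, both propositions apply to the rule of [1], with any breakpoints, any positive rules on the cells and any merging threshold. They also apply to quasi-MC rules.

In the plane, $m$ ReLU neurons create at most $1+m(m+1)/2$ linear regions. One point per region, weighted by the area of the region in $\Omega$, integrates the Dirichlet energy exactly. By Proposition 2, this count is optimal in the worst case, including the constant $\frac12$. If a fixed fraction of this budget is removed, by merging or otherwise, the worst-case error is at least of order $m^{-1/2}$. For $d\ge3$, the mesh can have order $m^d$ cells, while the worst-case size of an exact rule remains $(\frac12+o(1))m^2$.

The error $E$ also reaches the solution of a Ritz method with natural boundary conditions and an exactly integrated load. Suppose $E<1$, and choose a network $u^*$ whose gradient is an eigenvector of the operator $T$ of A.2, with eigenvalue $\pm E$. A minimiser over the output weights of $\frac12\mathcal Q(|\nabla u|^2)-\mathcal I(\nabla u^*\cdot\nabla u)$ has $\nabla u=\nabla u^*/(1\pm E)$. Its relative error in the energy norm is at least $E/2$, whereas exact integration recovers $\nabla u^*$.

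### 4.4. Discussion

Our bounds are compatible with the convergence result of [1], where the network is fixed and the number of points tends to infinity. They quantify how many points are needed before a rate better than that of MC can set in. Uniformity over the output weights is essential, because a single known energy can be matched by one suitably weighted point.

We do not treat negative quadrature weights or boundary terms. For random layers, we leave open the weak formulation with ReLU-like activations, whose profile is not integrable. We also leave open whether profiles of mean zero need the larger width in (b).

## 5. Conclusion

We have determined the order of the best error of positive quadratures adapted to a hidden layer, uniformly over the output weights, in two settings. For the random layers of Subsect. 3.1, it is the MC order until the rule is as large as a grid that resolves the neurons. For the layers of Proposition 2, it is the MC order almost until an exact rule exists. In these ranges, better choices of points can improve on importance-sampled MC only by constants and logarithms.

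## Appendix A. Proofs

### A.1. Proof of Lemma 1

The Richter–Tchakaloff theorem [12] states that the integrals of $n$ integrable functions are reproduced by a positive rule with at most $n$ points. Applied to the $m(m+1)/2$ products of the generators of $V$, it gives an exact rule.

The stiffness matrix is therefore a finite sum $B=\sum_kB_k$ of positive semidefinite $m\times m$ matrices, one per point. By [11], for any such sum and any $\delta\in(0,1)$, there are $y_k\ge0$, at most $C_0m/\delta^2$ of them non-zero, with $B\preceq\sum_ky_kB_k\preceq(1+\delta)B$. This proves the bound for $N>C_0m$. For smaller $N$, the zero rule has $E\le1$. ∎

### A.2. Proof of Lemma 2

Since $E<\infty$, an element of $V$ with zero norm in $L^2(\mathcal I)$ vanishes at all points of positive weight. We may thus regard $V$ as a subspace of $L^2(\mathcal I)$ and write $(\mathcal Q-\mathcal I)(v\cdot v')=\langle Tv,v'\rangle$, where $T$ is self-adjoint with norm $E$.

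Let $S=\sum_iv_i\otimes v_i$ and $S'=\sum_jv_j'\otimes v_j'$. The sum to be bounded equals $\operatorname{tr}(TSTS')\le E^2\|S\|_F\|S'\|_F$. Finally, $S$ and $S'$ have the same non-zero eigenvalues as $A$ and $A'$. ∎

### A.3. Proof of Lemma 3

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on the closed unit ball.

*(i) A covariance bound.* Let $\mu$ be a measure with as many components as $F_\theta$. We claim that
$$\sum_i\mathbb E\Big(\int G_i\cdot d\mu\Big)^2\lesssim\frac m\lambda\int\sigma|\hat\mu|^2,\qquad\sigma(\xi)=(|\xi|+1/\ell)^{1-d}\langle\xi\rangle^{-2d}.\tag{6}$$
The integral on the left is $J_iv$, where
$$v(\omega,b)=\int F_\theta\cdot d\mu=\frac1{2\pi}\int\hat\psi(\tau)e^{-i\lambda\tau b}\,\mathbf n(\omega)\cdot\hat\mu(-\tau\omega)\,d\tau.$$
By (2) and $rh^{-d}\asymp m$, it suffices to bound $\sum_R\min_P\int_R|v-P|^2$, summed over distinct cells, by $C\lambda^{-1}\int\sigma|\hat\mu|^2$.

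Write $v=v_0+v_1$, where $v_0$ is the part of the integral with $|\tau|\le1/\ell$. Bounded overlap, Plancherel's identity in $b$ and polar coordinates give
$$\sum_R\int_R|v_1|^2\lesssim\frac1\lambda\int_{|\xi|\ge1/\ell}|\hat\psi(|\xi|)|^2|\xi|^{1-d}|\hat\mu(\xi)|^2\,d\xi\lesssim\frac1\lambda\int\sigma|\hat\mu|^2.$$

For $v_0$ we use the Bramble–Hilbert lemma [18] on each cylinder:
$$\min_P\int_R|v_0-P|^2\lesssim h^{2d}\sum_{|\gamma|=d}\int_R|\partial^\gamma v_0|^2.$$
The formula for $v_0$ makes sense for all $\omega\in\mathbb R^d$. Derivatives in cell coordinates are bounded, uniformly in the cell, by derivatives of order at most $d$ in $(\omega,b)\in\mathbb R^{d+1}$. Each such derivative replaces $\mathbf n\cdot\hat\mu$ in the integral by a quantity independent of $b$ and bounded by
$$C(1+\lambda|\tau|)^d\sum_{|\gamma|\le d}\lambda^{-|\gamma|}|(\partial^\gamma\hat\mu)(-\tau\omega)|.$$
Since $\mu=\chi(\cdot/\lambda)\mu$, the convolution formula and the Cauchy–Schwarz inequality yield
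$$\lambda^{-2|\gamma|}|\partial^\gamma\hat\mu|^2\lesssim\Phi*|\hat\mu|^2,\qquad\Phi(\xi)=\lambda^d\langle\lambda\xi\rangle^{-5d}.$$
Summing over the cells and using Plancherel's identity again, we bound the contribution of $v_0$ by $C\lambda^{-1}\int(\Phi*w)|\hat\mu|^2$, where
$$w(\xi)=\mathbf 1_{|\xi|\le1/\ell}(h+\ell|\xi|)^{2d}|\xi|^{1-d}\lesssim\mathbf 1_{|\xi|\le1/\ell}\,\ell^{d-1}\big(1+|\lambda\xi|^{1-d}\big).$$
In the last step we lowered the exponent $2d$ to $d-1$, using $h+\ell|\xi|\le2$.

The singularity of $w$ is integrable, so $\Phi*w\lesssim\ell^{d-1}$ everywhere. This remains true with $2d$ in place of $5d$ in $\Phi$. If $|\xi|\ge2/\ell$, the support of $w$ is at distance at least $|\xi|/2$ from $\xi$, and we gain a factor $\langle\lambda\xi\rangle^{-3d}$. Hence $\Phi*w\lesssim\ell^{d-1}\langle\ell\xi\rangle^{-3d}\lesssim\sigma$, which proves (6).

*(ii) Proof of (3).* Take $\mu=F_\theta\nu$. Fourier inversion of $\psi$ and the Cauchy–Schwarz inequality give $|\hat\mu(\xi)|^2\lesssim\int|\hat\psi(\tau)||\hat\nu(\xi-\tau\omega)|^2\,d\tau$. Since $\langle\xi\rangle\lesssim\langle\tau\rangle\langle\xi+\tau\omega\rangle$ and $\hat\psi$ decreases rapidly,
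$$\int|\hat\psi(\tau)|\sigma(\xi+\tau\omega)\,d\tau\lesssim\langle\xi\rangle^{-2d}\int\frac{\langle\tau\rangle^{-2}\,d\tau}{(|\tau+\xi\cdot\omega|+1/\ell)^{d-1}}\lesssim\langle\xi\rangle^{-2d}\ell^{d-2}\log\lambda.$$
Inserting these bounds in (6) proves (3).

*(iii) Proof of (4).* By duality, $|\nu(f)|\lesssim\|\chi(\cdot/\lambda)f\|_{H^d}\|\nu\|_*$. For $f=F_\theta\cdot F_{\theta'}$, the squared Sobolev norm is bounded by a sum of integrals of
$$|\psi^{(j)}(\omega\cdot x-\lambda b)|^2\,|\psi^{(k)}(\omega'\cdot x-\lambda b')|^2$$
over a ball of radius $O(\lambda)$. Bounding the second factor by a constant gives $O(\lambda^{d-1})$. If $|\omega\cdot\omega'|\le3/4$, we can use $\omega\cdot x$ and $\omega'\cdot x$ as two of the coordinates, with bounded Jacobian. This gives $O(\lambda^{d-2})$.

*(iv) Proof of (5).* The diagonal entries of $A$ are $O(\lambda^{d-1})$, which accounts for the first term. By independence, the expected sum of the squared off-diagonal entries is at most $\operatorname{tr}\Sigma^2$, where $\Sigma=\sum_i\mathbb E\,G_i\otimes G_i$ acts on $L^2(\lambda\Omega)$.

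By (6), $\Sigma$ is dominated by the operator with kernel $C(m/\lambda)\hat\sigma(x-y)$, acting componentwise. Monotonicity of eigenvalues and Plancherel's identity give
$$\operatorname{tr}\Sigma^2\lesssim\frac{m^2}{\lambda^2}\,\lambda^d\int\sigma^2\lesssim m^2\lambda^{d-2}\ell^{d-2}\log\lambda.$$
Markov's inequality completes the proof. ∎

### A.4. Proof of Lemma 4

*(i) Reduction to finite differences.* Set $t_0=\ell/(2d)$ in case (a) and $t_0=1$ in case (b). For $0\le t\le t_0$, let $D_t$ be the $d$-th forward difference in $b$ with step $t/\lambda$. It annihilates $\mathcal P_i$, and on the half-cell $\frac12R_i$ it only uses values from $R_i$. So (2) implies
$$\mathbb E(J_iv)^2\gtrsim h^{-d}\int_{\frac12R_i}|D_tv|^2.$$
We apply this successively in both variables of $H(\theta,\theta')=\nu(F_\theta\cdot F_{\theta'})$, using the independence of $J_i$ and $J_j'$.

Let $\iota(\omega,\omega')$ be the indicator of $|\omega\cdot\omega'|\le1/2$ in case (a), and let $\iota=1$ in case (b). Since $4h\le1/4$, a pair of cells on which $\iota$ does not vanish identically belongs to $\mathcal T$. The half-cells cover $\Theta_0$, so for all $t,t'\in[0,t_0]$,
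$$\mathbb EX(\nu)\gtrsim\lambda^2\iint_{\Theta_0\times\Theta_0}\iota\,|D_tD'_{t'}H|^2\,d\theta\,d\theta'.\tag{7}$$

*(ii) Passage to Fourier variables.* Let $\zeta\in C_c^\infty(-\frac14,\frac14)$ equal one near zero, and put $\psi_1=(1-\zeta(\cdot/\lambda))\psi$. Every derivative of $\psi_1$ tends to zero in $L^1$, so $|\hat\psi_1(\tau)|\le o(1)\langle\tau\rangle^{-2d}$.

If $|b|>3/2$ and $|x|\le\lambda$, all arguments of $\psi$ in $D_tF_\theta(x)$ have modulus at least $\lambda/4$. There we may replace $\psi$ by $\psi_1$. The integral over $(b,b')$ in (7) is therefore at least the integral over $\mathbb R^2$, minus the two integrals over $\mathbb R^2$ in which one copy of $\psi$ is replaced by $\psi_1$.

We evaluate these three integrals by Plancherel's identity, average over $t$ and $t'$, and set $y=\tau\omega$ and $y'=\tau'\omega'$. This gives
$$\mathbb EX(\nu)\ge c\iint B(y,y')\,\kappa(y)\kappa(y')\,g(y,y')\,|\hat\nu(y+y')|^2\,dy\,dy'.\tag{8}$$
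Here $g=\iota\,(\mathbf n(\omega)\cdot\mathbf n(\omega'))^2$ is evaluated at the directions of $y$ and $y'$, and
$$B(y,y')=|\hat\psi(|y|)|^2|\hat\psi(|y'|)|^2-o(1)\langle y\rangle^{-4d}\langle y'\rangle^{-4d},$$
$$\kappa(y)=\frac{|y|^{1-d}}{t_0}\int_0^{t_0}|e^{it|y|}-1|^{2d}\,dt\asymp|y|^{1-d}\min(1,t_0|y|)^{2d}.$$
We will also use the following consequence of $\langle\xi\rangle\lesssim\langle y\rangle\langle\xi-y\rangle$:
$$\int|y|^{1-d}\langle y\rangle^{-4d}\langle\xi-y\rangle^{-4d}\,dy\lesssim\langle\xi\rangle^{-2d}.\tag{9}$$

*(iii) Case (a).* Choose $r_0\le1$ so that $\hat\psi$ has no zero in $[-2r_0,2r_0]$. Then $B\gtrsim1$ when $|y|,|y'|\le2r_0$. Outside this set, one of the two factors $\kappa$ is bounded. By (9), the negative part of (8) is thus at most $o(1)\|\nu\|_*^2$.

Fix $\xi$ with $1/\ell\le|\xi|\le r_0$. Consider the vectors $y$ such that $|y|$ and $|\xi-y|$ lie between $|\xi|/2$ and $2|\xi|$, and the cosine of the angle between $y$ and $\xi-y$ lies between $1/4$ and $1/2$. This set has an interior point, with equal lengths and cosine $1/3$. By scaling, its volume is $c|\xi|^d$. On it, $B\,g\gtrsim1$ and $\kappa(y)\kappa(\xi-y)\gtrsim|\xi|^{2-2d}$. The positive part of (8) therefore gives $|\hat\nu(\xi)|^2$ a weight of at least $c|\xi|^{2-d}$.

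*(iv) Case (b).* Now $\kappa$ is bounded, so by (9) the second term of $B$ contributes at most $o(1)\|\nu\|_*^2$. With $f(y)=|\hat\psi(|y|)|^2\kappa(y)$, the first term gives $|\hat\nu(\xi)|^2$ the weight
$$\int f(y)f(\xi-y)g(y,\xi-y)\,dy.$$
Since $g(y,-y)=1$, Fatou's lemma shows that its lower limit as $\xi\to0$ is at least $\int f^2>0$. It is therefore bounded below on some ball $\{|\xi|\le r_0\}$. ∎

### A.5. Proof of Lemma 5

*(i) Matrix Chernoff inequalities.* We use two facts from [14, Lemmas 3.4 and 5.8]. Independent symmetric matrices $S_k$ satisfy $\mathbb E\operatorname{tr}\exp\sum_kS_k\le\operatorname{tr}\exp\sum_k\log\mathbb Ee^{S_k}$. If $0\preceq Z\preceq1$, then $\log\mathbb Ee^{\pm Z}\preceq(e^{\pm1}-1)\mathbb EZ$.

Let $0\preceq Z_k\preceq\gamma$ be independent and of size at most $\Xi$. Apply the first fact to the matrices $\pm Z_k/\gamma$ together with the deterministic matrix $-(e^{\pm1}-1)\sum_k\mathbb EZ_k/\gamma$. The right-hand side is at most $\Xi$. Set $t=6\log\Xi$. By Markov's inequality, each of the bounds
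$$\sum_kZ_k\preceq2\sum_k\mathbb EZ_k+\gamma t,\qquad\sum_kZ_k\succeq\frac12\sum_k\mathbb EZ_k-\gamma t\tag{10}$$
fails with probability at most $\Xi^{-5}$.

*(ii) The first family.* The matrices $\sum_j\mathbb E_{z'}Y_{ij}$, indexed by $i$, are independent and bounded by $\beta$. Outside an event of probability $\Xi^{-5}$,
$$\sum_{i,j}\mathbb E_{z'}Y_{ij}\succeq\frac12\sum_{i,j}\mathbb EY_{ij}-\beta t.$$

*(iii) Truncation.* Let $U_j=\sum_iY_{ij}$ and $\gamma=2\beta+\alpha t$. Conditionally on $z'$, (10) shows that $U_j\preceq\gamma$ fails with probability at most $\Xi^{-5}$. Let $\tilde U_j=U_j$ if $U_j\preceq\gamma$, and $\tilde U_j=0$ otherwise.

As $U_j\preceq\alpha M$, the expected norm of $\sum_j\mathbb E_{z'}(U_j-\tilde U_j)$ is at most $\alpha M^2\Xi^{-5}$. Hence, outside an event of probability $\Xi^{-3}$,
$$\sum_j\mathbb E_{z'}\tilde U_j\succeq\sum_{i,j}\mathbb E_{z'}Y_{ij}-\alpha.$$

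*(iv) The second family.* Conditionally on $z$, the $\tilde U_j$ are independent and bounded by $\gamma$. Outside an event of probability $\Xi^{-5}$,
$$\sum_{i,j}Y_{ij}\succeq\sum_j\tilde U_j\succeq\frac12\sum_j\mathbb E_{z'}\tilde U_j-\gamma t.$$
The last three displays give the result. ∎

### A.6. Proof of Proposition 1

The upper bound is Lemma 1. Since $N\ge m$, it suffices to prove the lower bound for quadratures with $E\le1/2$. We work on $\lambda\Omega$ and put $\nu=\mathcal Q-\mathcal I$. None of the events below depends on $\mathcal Q$.

*(i) Total mass.* For $|x|\le\lambda$, the variables $|F_{\theta_i}(x)|^2$ are independent and bounded, with mean comparable to $1/\lambda$. By the scalar Chernoff inequality,
$$\sum_{i=1}^m|F_{\theta_i}(x)|^2\asymp\frac m\lambda$$
except with probability $2e^{-cm/\lambda}$. The sum is $Cm$-Lipschitz and $m/\lambda\ge\log^3\lambda$. A union bound over a $\lambda^{-2}$-net makes the estimate hold on the whole ball, with probability $1-O(1/\lambda)$. Applying Definition 1 to each $F_{\theta_i}$ and summing, we obtain
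$$\mathcal Q(1)\asymp\lambda^d.\tag{11}$$

*(ii) One value of $h$.* Take a $\lambda^{-5d}$-net of the ball with $\lambda^{O(1)}$ points. The measures on this net form a Euclidean space for the norm $\|\cdot\|_*$. On this space we apply Lemma 5 to the summands of $X$, with $\Xi$ a fixed power of $\lambda$.

By Lemma 3, we may take $\beta\asymp\lambda\ell^{d-2}\log\lambda/m$. We may also take $\alpha\asymp\lambda^d/m^2$ in case (a) and $\alpha\asymp\lambda^{d+1}/m^2$ in case (b). In both cases $\alpha\log^2\lambda=o(1)$. With probability $1-O(1/\lambda)$, all measures on the net thus satisfy
$$X\ge\tfrac14\mathbb EX-\delta\|\cdot\|_*^2,\qquad\delta=\frac{C\lambda\ell^{d-2}\log^2\lambda}{m}+o(1),$$
where $\mathbb EX$ denotes the deterministic mean quadratic form.

Let $\nu^\circ$ be obtained by moving the mass of $\nu$ to nearest points of the net. By (11),
$$|\hat\nu(\xi)-\hat\nu^\circ(\xi)|^2\lesssim\lambda^{2d}\min(1,\lambda^{-5d}|\xi|)^2\le\lambda^{-3d}|\xi|,$$
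so $\|\nu-\nu^\circ\|_*^2\lesssim\lambda^{-3d}$. By (4), the forms $X$ and $\mathbb EX$ are bounded by $C\lambda^{d+1}\|\cdot\|_*^2$, and $\delta\le\lambda^{d+1}$. The triangle inequality then gives
$$X(\nu)\ge\tfrac1{16}(\mathbb EX)(\nu)-2\delta\|\nu\|_*^2-O(1).$$

We bound $(\mathbb EX)(\nu)$ from below by Lemma 4. We bound $X(\nu)$ from above by Lemma 2 and by (5), applied to $(G_i)$ and $(G_j')$. With probability $1-O(\log^{-2}\lambda)$, we obtain
$$\int W|\hat\nu|^2\lesssim E^2\Big(\frac{\lambda^{2d}}m+\lambda^d\ell^{d-2}\log^3\lambda\Big)+\Big(\frac{\lambda\ell^{d-2}\log^2\lambda}m+o(1)\Big)\|\nu\|_*^2+1.\tag{12}$$

*(iii) All frequencies below $r_0$.* We claim that, with probability $1-O(1/\log\lambda)$,
$$\int_{|\xi|\le r_0}|\hat\nu|^2\lesssim\frac{E^2\lambda^{2d}}m+\lambda^d+o(1)\|\nu\|_*^2.\tag{13}$$
Let $\ell_0=\lambda m^{-1/d}$. The assumptions on $m$ give
$$\frac{\lambda^{2d}}m=\lambda^d\ell_0^d,\qquad\ell_0^2\ge\log^4\lambda,\qquad\frac{\lambda\ell_0^{d-2}}m=\Big(\frac{\lambda^d}{m^2}\Big)^{(d-1)/d}\le\log^{-3}\lambda.$$
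For $\ell=\ell_0$, the right-hand side of (12) is therefore bounded by that of (13). This settles case (b).

In case (a), the frequencies $|\xi|\le32/\lambda$ contribute $O(\lambda^d)$ by (11). If $d=2$, the right-hand side of (12) does not depend on $\ell$, and the choice $\ell=\lambda/16$ covers the remaining frequencies.

If $d\ge3$, the choice $\ell=\ell_0$ covers $1/\ell_0\le|\xi|\le r_0$. We also use (12) for the $O(\log\lambda)$ values $\ell_j=2^j\ell_0\le\lambda/16$ with $j\ge1$, and take a union bound. On the annulus $1/\ell_j\le|\xi|\le2/\ell_j$, we have $W\gtrsim\ell_j^{d-2}$. Dividing by $\ell_j^{d-2}$ and summing over $j$, we bound the contribution of these annuli by a constant times
$$E^2\Big(\frac{\lambda^{2d}}m+\lambda^d\log^4\lambda\Big)+\Big(\frac{\lambda\log^3\lambda}m+o(1)\Big)\|\nu\|_*^2+1.$$
Since $\ell_0^d\ge\log^4\lambda$ and $m\ge\lambda^{3/2}$, (13) follows.

*(iv) Positivity.* We finish with a classical Fejér kernel argument, going back to Wiener and Montgomery; see [19]. The function $\Lambda(\xi)=\prod_j(1-\sqrt d\,|\xi_j|/r_0)_+$ is supported in $\{|\xi|\le r_0\}$, and $\hat\Lambda\ge0$. Put $Z=\int_{|\xi|\le r_0}|\hat{\mathcal Q}|^2$. As the $q_k$ are non-negative, every $y\in\mathbb R^d$ satisfies
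$$\int\Lambda(\xi-y)|\hat{\mathcal Q}(\xi)|^2\,d\xi=\sum_{k,l}q_kq_l\,e^{-iy\cdot(x_k-x_l)}\hat\Lambda(x_k-x_l)\le\sum_{k,l}q_kq_l\,\hat\Lambda(x_k-x_l)\le Z.$$
Integrating against $\langle y\rangle^{-2d}$ gives $\|\mathcal Q\|_*^2\lesssim Z$. Keeping only the terms $k=l$ in the last sum gives $\sum_kq_k^2\lesssim Z$.

Since $\int|\hat{\mathcal I}|^2\lesssim\lambda^d$, (13) implies $Z\lesssim E^2\lambda^{2d}/m+\lambda^d+o(1)Z$. We absorb the last term. By (11) and the Cauchy–Schwarz inequality,
$$\frac{\lambda^{2d}}N\lesssim\sum_kq_k^2\lesssim\frac{E^2\lambda^{2d}}m+\lambda^d.$$
If $N\le c\lambda^d$ with $c$ small, this yields $E^2\gtrsim m/N$. The conclusion involves only $\vartheta$, so the auxiliary randomness of Subsect. 3.2 can be discarded. ∎

### A.7. Proof of Proposition 2

We work on the original domain $\Omega$.

*(i) A bump generated by the activation.* For $L\ge1$, define
$$\varphi(t)=\begin{cases}\frac L2\tanh'(Lt)&\text{for }\tanh,\\ L\rho''(Lt)&\text{for }\mathrm{ReLU}_\varepsilon\text{, strong formulation},\\ \rho'(L(t+\frac12))-\rho'(L(t-\frac12))&\text{for }\mathrm{ReLU}\text{ or }\mathrm{ReLU}_\varepsilon\text{, weak formulation}.\end{cases}$$
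In each case $\varphi\ge0$ and $\int\varphi=1$. Moreover, $\varphi$ is non-decreasing on $\mathbb R_-$ and non-increasing on $\mathbb R_+$. We take $L$ large enough that $\int_{-1/2}^{1/2}\varphi\ge1/2$.

Let $P=\sum_{n\in\mathbb Z}\int\varphi(t)\varphi(t-n)\,dt$, and let $\Gamma$ be the same sum without $n=0$. In the first two cases $\varphi(t)\le CL\langle Lt\rangle^{-3}$, so $P=O(L)$ and $\Gamma=O(L^{-2})$. In the third case the integer translates of $\varphi$ sum to one, so $P=1$ and $\Gamma=1-\int\varphi^2\to0$. Thus
$$P\Gamma\to0\qquad\text{as }L\to\infty.\tag{14}$$

*(ii) The hidden layer.* Choose an axis-parallel cube in $\Omega$ and let $S$ be its projection onto the first two coordinates. Take $K=\lceil1/\eta\rceil$ lines in this plane, no two parallel or perpendicular and no three concurrent, with all intersections in the interior of $S$. Thicken them into closed bands so thin that no three meet and all pairwise intersections lie in $S$.

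Let $t_a$ be an affine function of $(x_1,x_2)$ that maps band $a$ onto $[0,1]$. Put $k=\lfloor m/K\rfloor-1$ and
$$g_{a,i}=\varphi\big(kt_a-i+\tfrac12\big),\qquad1\le a\le K,\quad1\le i\le k.$$
Let $\mathbf n_a=\nabla t_a/|\nabla t_a|$ in the weak formulation and $\mathbf n_a=1$ in the strong one. All products $\mathbf n_a\cdot\mathbf n_b$ are non-zero.

The functions $\mathbf n_ag_{a,i}$ belong to $V$ for a suitable layer. In the first two cases, take the neurons $\rho(L(kt_a-i+\frac12))$ with $1\le i\le k$. In the third, take $\rho(L(kt_a-i))$ with $0\le i\le k$. This uses at most $m$ neurons, with weights $O(Lm)$. We repeat neurons to reach width $m$.

Below, $c_1$, $C_1$ and $C_2$ depend on $\Omega$ and the bands, but not on $L$ or $k$. Changing variables gives, for $a\ne b$,
$$\mathcal I(g_{a,i}g_{b,j})\ge\frac{c_1}{k^2},\qquad\mathcal I(g_{a,i}g_{a,j})\le\frac{C_1}k\int\varphi(t)\varphi(t+i-j)\,dt.\tag{15}$$
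The Gram matrix of family $a$ thus has row sums at most $C_1P/k$, and Frobenius norm at most $C_1P/\sqrt k$.

Set $s_a=\sum_ig_{a,i}$ and $o_a=s_a^2-\sum_ig_{a,i}^2$. By (15), $\mathcal I(s_a^2)\le C_1P$ and $\mathcal I(o_a)\le C_1\Gamma$. Let $\mathcal Q$ have $N$ points, with $m\le N\le(\frac12-\eta)m^2$, and error $E\le1$. Applying Definition 1 to $\mathbf n_as_a$ and to each $\mathbf n_ag_{a,i}$ gives
$$\mathcal Q(s_a^2)\le2C_1P,\qquad\mathcal Q(o_a)\le C_1(\Gamma+2EP).\tag{16}$$

*(iii) Vacant crossings.* For a point $x$, choose an index $i_a(x)$ that maximises $g_{a,i}(x)$. When $t_a(x)\notin[0,1]$, the monotonicity of $\varphi$ allows us to choose $i_a(x)\in\{1,k\}$, and we do so.

A *crossing* is a tuple $(a,i,b,j)$ with $a<b$. It is *occupied* if $(i_a(x),i_b(x))=(i,j)$ at some quadrature point $x$, and *vacant* otherwise. At most $2K^2k$ crossings have $i$ or $j$ in $\{1,k\}$. Each point lies over at most two bands, so it occupies at most one of the other crossings. The number of occupied crossings is thus
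$$N_{\rm occ}\le N+2K^2k\le(1+2K)N.$$
There are $\binom K2k^2\ge(\frac12-\frac\eta2-o(1))m^2$ crossings in total, as $m\to\infty$. For large $m$, at least $\eta m^2/4\ge\eta k^2$ of them are vacant. By (15),
$$\sum_{\rm vacant}\mathcal I(g_{a,i}g_{b,j})\ge c_1\eta.\tag{17}$$

Put $r_a=s_a-\max_ig_{a,i}$, so that $r_a^2\le r_as_a\le o_a$. At a quadrature point, the sum of $g_{a,i}g_{b,j}$ over the vacant crossings is at most $\sum_{a\ne b}r_as_b$. The Cauchy–Schwarz inequality and (16) give
$$\sum_{\rm vacant}\mathcal Q(g_{a,i}g_{b,j})\le K^2C_1\sqrt{2P(\Gamma+2EP)}.\tag{18}$$
By (14), we can fix $L$ and then $E_0\in(0,1]$, independently of $m$, so that the right-hand side is at most $c_1\eta/2$ whenever $E\le E_0$.

*(iv) Occupied crossings.* Let $\nu=\mathcal Q-\mathcal I$ and suppose $E\le E_0$. The sum of $\nu(g_{a,i}g_{b,j})$ over all crossings is $\sum_{a<b}\nu(s_as_b)$. By Lemma 2 and $\mathbf n_a\cdot\mathbf n_b\ne0$, its modulus is at most $C_2EP$. After decreasing $E_0$, this is at most $c_1\eta/4$. With (17) and (18), we deduce
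$$\sum_{\rm occupied}\nu(g_{a,i}g_{b,j})\ge\frac{c_1\eta}4.$$
We apply the Cauchy–Schwarz inequality, and then Lemma 2 to each pair of families:
$$\Big(\frac{c_1\eta}4\Big)^2\le N_{\rm occ}\sum_{a<b}\sum_{i,j}\nu(g_{a,i}g_{b,j})^2\le(1+2K)N\,\frac{C_2E^2P^2}k.$$
Since $k\ge m/(2K)$ for large $m$, it follows that $E\ge c\sqrt{m/N}$. If $E>E_0$, the same bound holds because $N\ge m$. ∎
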